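# On the Minimax Rates of Regression with Long Memory Errors and a Rough Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider equispaced regression in which a Gaussian long memory process of FARIMA type, with known covariance and index $\alpha\in(0,1)$, is multiplied by a positive function $\sigma$. The mean has known Hölder smoothness $s\ge 1/2$, and the oscillation of $\sigma$ on every interval $I$ has exact order $|I|^\beta$, with $\beta$ known. We determine the minimax mean integrated squared error up to constants, both for known and for unknown $\sigma$. For small $\beta$, both rates are polynomially faster than the homoscedastic rate $n^{-2s\alpha/(2s+\alpha)}$, and they differ from each other by a power of $n$. Thus a rough noise level removes part of the cost of long memory, even when it has to be learned from the data.

**Short title:** Long Memory and a Rough Noise Level

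**2020 Mathematics Subject Classification:** Primary: 62G08; Secondary: 62C20, 62M10

**Keywords:** Heteroscedasticity; long range dependence; minimax estimation; nuisance function; rate of convergence

## 1 Introduction

Li and Xiao (2006) studied the case of constant $\sigma$ in the regression model

$$Y_m=g(x_m)+\sigma(x_m)\varepsilon_m,\qquad m=1,\dots,n,\tag{1.1}$$

where $x_m=m/n$ and $\{\varepsilon_m\}$ is a stationary Gaussian sequence whose covariances decay like $j^{-\alpha}$. For $0<\alpha<1$, they proved that a block thresholded wavelet estimator attains the rate $n^{-2s\alpha/(2s+\alpha)}$ over the classes of Hall, et al. (1999), whose members are $s$-smooth apart from jumps, chirps and similar irregularities. They worked with the sampled data because irregular functions may behave differently in a continuous approximation of the model. In their Remark 3.2 they noted that the results extend to heteroscedastic errors. This suggests moving the irregularity from the mean to the noise level. Is the same rate still optimal when $\sigma$ is irregular?

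In this paper, we show that it need not be. Suppose that $g$ is Hölder of order $s\ge1/2$, that $\sigma$ is rough of exact order $\beta$ on every interval, and that the errors satisfy conditions (2.1) and (2.2) below. Put

$$\rho_0=\frac{2s\alpha}{2s+\alpha},\qquad \rho_1=\frac{2s}{2s+1}(1-2\beta),\qquad \rho_2=\frac{2s}{2s+1}\cdot\frac{1-2\beta(1-\alpha)}{1+2\beta}.\tag{1.2}$$

With the class parameters and the error covariance given, the minimax rate is $n^{-\max(\rho_0,\rho_1)}$ if $\sigma$ is known and $n^{-\max(\rho_0,\rho_2)}$ if it is not. The second statement is our main result. As $\beta\to0$, both exponents tend to the exponent $2s/(2s+1)$ for independent errors.

The exponent $\rho_0$ goes back to Hall and Hart (1990). Wang (1996) and Johnstone and Silverman (1997) developed the wavelet theory, and Schmidt-Hieber (2014) compared the sampled and continuous experiments. Caron Parte, et al. (2026) give upper bounds for penalized estimators under a bound on the covariances. For model (1.1) itself, Guo and Koul (2007) derived limit distributions of kernel estimators of the mean and variance functions. Random designs were treated by Yang (2001) and, with heteroscedasticity, by Guo and Koul (2008) and Kulik and Raimondo (2009). In the last paper an irregular $\sigma$ changes the threshold, but the stated rates do not involve $\sigma$. For independent errors, a noise level bounded away from zero and infinity does not affect the rate, whether it is known or not; see Efromovich and Pinsker (1996) for its effect on constants. We know of no earlier appearance of $\rho_1$ or $\rho_2$ in this problem.

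When $\sigma$ is known, the improvement has a familiar source. Dividing (1.1) by $\sigma$ produces regressors with energy at high frequencies, where long memory does little harm; compare Yajima (1991) and Robinson and Hidalgo (1997). When $\sigma$ is unknown, it cannot be estimated accurately at the frequencies that help most. Moreover, the error in estimating it depends on the very noise that we wish to remove. Our estimator therefore correlates the signs of the residuals with *later* changes in their magnitude.

Section 2 defines the classes and the estimators. Section 3 states and discusses the theorem, and Section 4 proves it.

## 2 Notations and Estimators

Let $\Delta y_m=y_{m+1}-y_m$. Fix $\alpha\in(0,1)$ and put $d=(1-\alpha)/2$. The errors are stationary and Gaussian, with mean $0$, variance $1$ and a spectral density satisfying

$$f(\lambda)\asymp|\lambda|^{\alpha-1},\qquad 0<|\lambda|\le\pi.\tag{2.1}$$

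When $\sigma$ is unknown we also assume that, with $\xi_j$ i.i.d. $N(0,1)$,

$$\varepsilon_m=\sum_{j\ge0}a_j\xi_{m-j},\qquad |\Delta^k a_j|\le C(k)(1+j)^{-k-(1+\alpha)/2}\quad(j,k\ge0).\tag{2.2}$$

Both conditions hold for every standardized, causal and invertible Gaussian FARIMA process with memory parameter $d$. Indeed, up to a shift of index, $\Delta^ka_j$ is the convolution of the coefficients of $(1-z)^{k-d}$ with an exponentially decreasing sequence. These processes also satisfy the covariance assumption of Li and Xiao (2006).

Let $N=\lceil s\rceil$. The Hölder ball $H^s(C_1)$ consists of the functions $g$ on $[0,1]$ whose derivatives of orders $0,\dots,N-1$ are bounded by $C_1$ and which satisfy $|g^{(N-1)}(x)-g^{(N-1)}(y)|\le C_1|x-y|^{s-N+1}$.

**Definition 2.1** *For $0<\beta<1$ and $C_2>1$, the class $\mathcal S=\mathcal S(\beta,C_2)$ consists of all $\sigma:[0,1]\to[C_2^{-1},C_2]$ such that, for every interval $I\subset[0,1]$,*

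$$C_2^{-1}|I|^\beta\le\sup_I\sigma-\inf_I\sigma\le C_2|I|^\beta.\tag{2.3}$$

Explicit members are given in (4.17). We take $n$ to be a power of two, and write $L\simeq y$ if $L$ is the power of two with $L\le y<2L$. Let

$$b\simeq n^{\frac{2\beta}{1+2\beta}},\qquad L_0\simeq n^{\frac{2s}{2s+\alpha}},\qquad L_1\simeq n^{\frac{2s+2\beta}{2s+1}},\qquad L_2\simeq(n^{2s}b^{2-\alpha})^{\frac1{2s+1}}.\tag{2.4}$$

Then $(b/n)^\beta\asymp b^{-1/2}$ and $(L_j/n)^{2s}\asymp n^{-\rho_j}$.

All our estimators are piecewise polynomials. Split $(0,1]$ into windows of length $L/n$. In a window $(x^*,x^*+L/n]$, relabel the observations as $m=1,\dots,L$, and write $\sigma_m$ for their noise levels and $w_m=1/\sigma_m$. Put

$$\mathbf e(t)=(1,t,\dots,t^{N-1})^\top,\qquad Y_m(z)=Y_m-z^\top\mathbf e(m/L),\qquad z\in\mathbb R^N.$$

We estimate $g(x^*+tL/n)$ by $\hat z^\top\mathbf e(t)$ for a suitable $\hat z$. The estimator $\hat g_0$ uses $L=L_0$ and the minimizer $\tilde z$ of $\sum_mY_m(z)^2$. The estimator $\hat g_1$, intended for known $\sigma$ and $\rho_1>\rho_0$, uses $L=L_1$ and the minimizer of

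$$\sum_{m=1}^{L-1}\{w_{m+1}Y_{m+1}(z)-w_mY_m(z)\}^2 .$$

For unknown $\sigma$ we need a measurement of $\log\sigma$ that is insensitive to the slowly varying part of the noise. The following lemma, proved at the end of the paper, supplies one.

**Lemma 2.1** *Assume (2.1). For every integer $q\ge1$ there are an integer $D>q$ and a function $\chi$ on $\{-1,1\}^{D+1}$ with the following property. If*

$$\Lambda(y_0,\dots,y_D)=\log|y_0|-\chi(\operatorname{sgn}y_0,\dots,\operatorname{sgn}y_D),\qquad G(y)=E\Lambda(\varepsilon_0+y_0,\dots,\varepsilon_D+y_D),$$

*then $G(y)=O(|y|^{q+1})$ as $y\to0$ within the subspace $\mathcal P=\{y\in\mathbb R^{D+1}:\Delta^{q+1}y=0\}$.*

Since $\chi$ involves only signs, multiplying the $y_j$ by arbitrary positive numbers $\sigma_j$ adds exactly $\log\sigma_0$ to $\Lambda$.

Suppose that $\rho_2>\rho_0$. Take $q=\lceil2/(\alpha\beta)\rceil$, $L=L_2$ and $M=L/b$, and divide the window into the blocks $\Gamma_k=\{(k-1)b+1,\dots,kb\}$, $1\le k\le M$. Define

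$$V_k=\frac1b\sum_{m\in\Gamma_k}\operatorname{sgn}Y_m(z),\qquad U_k=\frac1{b-D}\sum_{m:\ m-D,\,m\in\Gamma_k}\Lambda\big(Y_{m-D}(z),\dots,Y_m(z)\big).$$

Let $B=B(\beta,C_2)$ be the integer chosen in Lemma 4.2. For any sequence $(y_k)$ write $\mathcal Dy_k=(B-1)^{-1}\sum_{j=2}^B(y_{k+j}-y_{k+2})$, and put

$$T(z)=\frac bM\sum_{k=1}^{M-B}\mathbf e(k/M)\,V_k\,\mathcal DU_k.\tag{2.5}$$

With $\delta=(L/n)^s$, $\kappa=b^{-\alpha/2}$ and $\tilde z$ the least squares fit on the same window, the estimator $\hat g_2$ uses

$$\hat z=\arg\min\{|T(z)|:\ z\in\delta\mathbb Z^N,\ |z-\tilde z|\le\kappa\}.\tag{2.6}$$

Ties are broken lexicographically. Almost surely no residual vanishes at a grid point, so $T$ is well defined there.

Below, $|\cdot|$ denotes Euclidean norm, length or cardinality, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. The letters $c$ and $C$ denote positive constants that do not depend on $n$, $g$, $\sigma$, $z$ or the window.

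## 3 Main results and discussions

The theorem gives the exact order of the minimax risk in both problems.

**Theorem 3.1** *Let $0<\alpha<1$, $0<\beta<1$, $s\ge1/2$ and $C_1>0$, and let $C_2$ exceed a constant depending only on $\beta$. The following hold for all sufficiently large powers of two $n$.*

*(i). Under (2.1), for every $\sigma\in\mathcal S$,*

$$c\,n^{-\max(\rho_0,\rho_1)}\le\inf_{\hat g}\sup_{g\in H^s(C_1)}E\int(\hat g-g)^2\le C\,n^{-\max(\rho_0,\rho_1)},$$

*where $\hat g$ may depend on $\sigma$. The upper bound is attained by $\hat g_1$ if $\rho_1>\rho_0$, and by $\hat g_0$ otherwise.*

*(ii). Under (2.1) and (2.2),*

$$c\,n^{-\max(\rho_0,\rho_2)}\le\inf_{\hat g}\sup_{\sigma\in\mathcal S}\ \sup_{g\in H^s(C_1)}E\int(\hat g-g)^2\le C\,n^{-\max(\rho_0,\rho_2)}.$$

*The upper bound is attained by $\hat g_2$ if $\rho_2>\rho_0$, and by $\hat g_0$ otherwise.*

*In both parts the estimators may depend on the class parameters and on the law of $\{\varepsilon_m\}$.*

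**Remark 3.1** For $j=1,2$, we have $\rho_j>\rho_0$ exactly when $\beta<\beta_j$, where

$$\beta_2=\frac{s(1-\alpha)}{2s+\alpha(2-\alpha)}<\beta_1=\frac{s(1-\alpha)}{2s+\alpha}<d .$$

Also $\rho_2<\rho_1$ whenever $\beta<d$. Hence there are three regimes. For $\beta\ge\beta_1$, heteroscedasticity leaves the rate unchanged. For $\beta_2\le\beta<\beta_1$, it helps only if $\sigma$ is known. For $\beta<\beta_2$, it helps in both problems, by different amounts. For example, $s=1$, $\alpha=1/2$ and $\beta=1/10$ give $\rho_0=2/5$, $\rho_2=1/2$ and $\rho_1=8/15$.

**Remark 3.2** The lower bound in (i) does not use the first inequality in (2.3). Thus, under (2.1) and for $s\ge 1/2$, the rate $n^{-\rho_0}$ is minimax for every known positive $\beta$-Hölder noise level if and only if $\beta\ge\beta_1$. The faster upper bounds need some lower bound on the oscillation, since they fail for constant $\sigma$.

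**Remark 3.3** The gain in (ii) is not available to linear estimators. The random function $w$ in (4.17) belongs to $\mathcal S$ and has constant mean $c_0$. The risk of a fixed linear estimator is convex in $\sigma$, so its supremum over $\mathcal S$ is at least its value at $\sigma\equiv c_0$. By Remark 3.2, its maximal risk is therefore at least $cn^{-\rho_0}$.

**Remark 3.4** The exponents have an informal explanation. Over $l$ consecutive observations, $\sigma$ varies by $(l/n)^\beta$, while the spectral density at frequency $1/l$ has order $l^{1-\alpha}$. These variations give an effective sample size $n(l/n)^{2\beta}l^{\alpha-1}$ for $g$. If $\sigma$ is known, we may take $l=1$, the finest scale of the sampled data. Otherwise the variations must exceed the error $l^{-1/2}$ of a local scale estimate, which leads to $l=b$ and to the effective sample size $nb^{\alpha-2}$.

**Remark 3.5** In (2.5), $\mathcal DU_k$ acts as an instrumental variable. Instruments built from heteroscedasticity were used for identification in parametric models by Lewbel (2012). Lemma 2.1 is a higher order orthogonality property in the spirit of Mackey, et al. (2018). The lower bound in (ii) represents a score by Gaussian integration by parts, as Gobet (2001) did for diffusions.

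**Remark 3.6** We do not treat $s<1/2$, $\alpha=1$, or adaptation to $s$, $\beta$ and the covariance. The lower bounds carry over to the classes of Hall, et al. (1999), which contain Hölder balls. The upper bounds are proved for Hölder balls only.

## 4 Proof of Theorem 3.1

We prove the upper bounds first and then the lower bounds. The two lemmas concerning $\Lambda$ are proved last.

Fix a window. Let $z^*$ be the vector of the first $N$ Taylor coefficients of $t\mapsto g(x^*+tL/n)$ at $0$, and put

$$\delta=(L/n)^s,\qquad\eta=\eta(z)=|z-z^*|+\delta,\qquad\theta_z(t)=g(x^*+tL/n)-z^\top\mathbf e(t).$$

Since $s\ge1/2$, for $t,t'\in[0,1]$ we have

$$|\theta_z(t)|\le C\eta,\qquad|\theta_z(t)-\theta_z(t')|\le C\eta|t-t'|^{1/2}.\tag{4.1}$$

For each upper bound it therefore suffices to show that $E|\hat z-z^*|^2\le C\delta^2$.

Roughness enters only through the next lemma.

**Lemma 4.1** *There are $c>0$ and an integer $B_0$, depending only on $\beta$ and $C_2$, with the following property. Let $\sigma\in\mathcal S$, let $F$ be $1/\sigma$ or $\log\sigma$, and let $B\ge B_0$. Choose points $y_0,\dots,y_B$, one from each of $B+1$ consecutive closed subintervals of $[0,1]$ of length $t$. Then*

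$$\frac1{B-1}\sum_{j=2}^B\{F(y_j)-F(y_0)\}^2\ge c(Bt)^{2\beta}.$$

**Proof** Let $I$ be the union of the last $B-1$ intervals. By (2.3), $|\sigma-\sigma(y_0)|\ge|I|^\beta/(2C_2)$ at some point of $I$. Hence $|\sigma-\sigma(y_0)|\ge|I|^\beta/(4C_2)$ on a subinterval of length $a|I|$, where $a=(4C_2^2)^{-1/\beta}$. This subinterval contains at least $a(B-1)-2$ of the points $y_2,\dots,y_B$. Finally, the increments of $F$ and of $\sigma$ are comparable. $\square$

**Upper bound for $\hat g_0$.** If $|y_m|\le C$, splitting the spectral integral at $|\lambda|=1/L$ gives $\operatorname{Var}(\sum_{m\le L}y_m\varepsilon_m)\le CL^{2-\alpha}$. The matrix $L^{-1}\sum_m\mathbf e(m/L)\mathbf e(m/L)^\top$ has a positive definite limit. So, for all large $L$ and each fixed $p$,

$$\|\tilde z-z^*\|_p\le C(\delta+L^{-\alpha/2}).\tag{4.2}$$

For $L=L_0$ the right side is $O(\delta)$.

**Upper bound for $\hat g_1$.** Here $Ln^{-2\beta}\asymp\delta^{-2}\to\infty$. Let $X$ be the matrix with rows $\Delta\{w_m\mathbf e(m/L)^\top\}$. By Lemma 4.1 with $t=1/n$, every $B_0$ consecutive differences $\Delta w_m$ include one of modulus at least $cn^{-\beta}$. A Riemann sum then gives

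$$|Xz|^2\ge\tfrac12\sum_m(\Delta w_m)^2\{z^\top\mathbf e(m/L)\}^2-C|z|^2/L\ge cLn^{-2\beta}|z|^2 .$$

We have $\Delta(wY)=Xz^*+\Delta(w\theta_{z^*})+\Delta\varepsilon$. By (4.1), the middle term has squared norm at most $C\delta^2(Ln^{-2\beta}+1)$. By (2.1), $\Delta\varepsilon$ has a bounded spectral density. Hence $E|\hat z-z^*|^2\le C(\delta^2+n^{2\beta}/L)\le C\delta^2$.

**Upper bound for $\hat g_2$.** Since $\rho_2>\rho_0$, we have $\beta<d<1/2$, and $\delta^2\le L^{-\alpha}$ for large $n$. By (2.4), $\delta^2\asymp b^{1-\alpha}/M$. Together these give $b\le CM^{1-\alpha}$. We record that

$$\delta\asymp\kappa\sqrt{b/M},\qquad\sqrt{b/M}\le C\kappa,\qquad\kappa^{q-1}\le b^{-1/2},\qquad b^{1-\alpha q/2}\le C\delta.\tag{4.3}$$

The last inequality holds because $\alpha q/2\ge1+1/(2\beta)$ and $\delta\ge cn^{-1/2}$.

Fix a nonrandom $z$ with $|z-z^*|\le2\kappa$, so that $\eta\le3\kappa$. Then

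$$Y_m(z)=\sigma_m(\varepsilon_m+\mu_m),\qquad \mu_m=w_m\theta_z(m/L).$$

By the scaling property of $\Lambda$, we have $U_k=u_k+\tilde U_k$. Here $u_k$ is an average of values of $\log\sigma$ in the $k$th block, and $\tilde U_k$ is the corresponding average of

$$R_m=\Lambda(\varepsilon_{m-D}+\mu_{m-D},\dots,\varepsilon_m+\mu_m).$$

By continuity, $u_k$ is the value of $\log\sigma$ at a point of the $k$th block interval. In particular,

$$|u_{k+j}-u_k|\le Cb^{-1/2}j^\beta.\tag{4.4}$$

Write $\mathbf e_k=\mathbf e(k/M)$ and $\theta_k=\theta_z(k/M)$. Put $\mathbf c_m=\mathbf e_k\mathcal Du_k$ for $m\in\Gamma_k$, $k\le M-B$, and $\mathbf c_m=0$ otherwise. Then $|\mathbf c_m|\le Cb^{-1/2}$. With $\Psi(y)=E\operatorname{sgn}(\varepsilon_0+y)$, we have

$$T(z)=T_1+T_2+T_3,\tag{4.5}$$

where

$$T_1=\frac1M\sum_m\mathbf c_m\Psi(\mu_m),\qquad T_2=\frac1M\sum_m\mathbf c_m\{\operatorname{sgn}(\varepsilon_m+\mu_m)-\Psi(\mu_m)\},$$

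$$T_3=\frac bM\sum_{k\le M-B}\mathbf e_kV_k\,\mathcal D\tilde U_k .$$

We need two preparatory results. The first shows that the leading part of $T_1$ telescopes and leaves a positive quadratic variation term.

**Lemma 4.2** *If $B=B(\beta,C_2)$ is large enough, the following hold.*

*(i). For each fixed integer $r\ge0$ and every interval $I\subset\{1,\dots,L\}$,*

$$\Big|\sum_{m\in I}\mathbf c_m\mu_m^r\Big|\le C\eta^r\big(|I|^{1/2}+r|I|/b\big).$$

*(ii). There are numbers $1\le\gamma_k\le C$ such that*

$$\frac1M\sum_m\mathbf c_m\mu_m=\frac1M\sum_{k\le M-B}\gamma_k\mathbf e_k\theta_k+O(\kappa\eta).$$

**Proof** By (4.1), replacing $\theta_z(m/L)$ by $\theta_k$ on $\Gamma_k$ changes the sum in (i) by at most $C\eta^r|I|(bM)^{-1/2}\le C\eta^r|I|^{1/2}$. Incomplete blocks contribute at most $C\eta^rb^{-1/2}\min(|I|,2b)\le C\eta^r|I|^{1/2}$. What remains is

$$b\sum_{k\in\mathcal K}\mathbf e_k\theta_k^r\,\bar w_{rk}\,\mathcal Du_k=\sum_{k\in\mathcal K}\gamma_{rk}\mathbf e_k\theta_k^r+b\sum_{k\in\mathcal K}\mathbf e_k\theta_k^r\,\mathcal DA_k.\tag{4.6}$$

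Here $\mathcal K$ is an interval with $b|\mathcal K|\le|I|$, $\bar w_{rk}$ is the mean of $w_m^r$ over $\Gamma_k$, and

$$A_k=\int_0^{u_k}e^{-ry}\,dy,\qquad\gamma_{rk}=b(\bar w_{rk}\mathcal Du_k-\mathcal DA_k).$$

Taylor's formula at $u_k$ gives, with intermediate values $u_{kj}$,

$$\gamma_{rk}=b(\bar w_{rk}-e^{-ru_k})\mathcal Du_k+\frac{rb}{2(B-1)}\sum_{j=2}^B\big\{e^{-ru_{kj}}(u_{k+j}-u_k)^2-e^{-ru_{k2}}(u_{k+2}-u_k)^2\big\}.$$

Thus $\gamma_{0k}=0$, and $|\gamma_{rk}|\le C$ by (2.3) and (4.4). By Lemma 4.1, $\gamma_{1k}\ge cB^{2\beta}-CB^\beta-C$, with constants independent of $B$. Fix $B$ so that $\gamma_k:=\gamma_{1k}\ge1$.

For the last sum in (4.6) we use a dyadic form of the argument of Young (1936). On any subinterval $\mathcal K'$, telescoping and (4.4) give

$$\Big|\sum_{k\in\mathcal K'}\mathcal DA_k\Big|\le Cb^{-1/2}|\mathcal K'|^\beta.$$

Halve $\mathcal K$ repeatedly, and at each stage replace $\mathbf e_k\theta_k^r$ on every piece by its value at the left endpoint. When the pieces have length of order $l$, there are $O(|\mathcal K|/l)$ of them. By (4.1), splitting one changes the approximating sum by at most $C\eta^r(l/M)^{1/2}b^{-1/2}l^\beta$. Since $\beta<1/2$ and $|\mathcal K|\le M$,

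$$b\Big|\sum_{k\in\mathcal K}\mathbf e_k\theta_k^r\mathcal DA_k\Big|\le C\eta^rb^{1/2}\Big(|\mathcal K|^\beta+\frac{|\mathcal K|}{\sqrt M}\sum_{l=1,2,4,\dots}l^{\beta-1/2}\Big)\le C\eta^r|I|^{1/2}.$$

This proves (i). For (ii), take $r=1$ and $I=\{1,\dots,L\}$, and note that $\sqrt L/M\le C\kappa$ by (4.3). $\square$

Let $\mathcal F_t$ be generated by $\{\xi_j:j\le t\}$. The second result is a nonstationary version of an inequality of Peligrad, et al. (2007).

**Lemma 4.3** *Let $p\ge2$ and let $K$ be a power of two. Let $Z_m$ be $\mathcal F_m$-measurable for $m$ in an integer interval $J$ with $|J|\le K$. Let $\omega(l)$ be the supremum of $\|E(\sum_{m\in I}Z_m\mid\mathcal F_t)\|_p$ over all $t$ and all intervals $I\subset J\cap(t+l,t+2l]$. Then*

$$\Big\|\sum_{m\in J}Z_m\Big\|_p\le C\sqrt K\Big(\max_m\|Z_m\|_p+\sum_{l=1,2,4,\dots,K}l^{-1/2}\omega(l)\Big).$$

**Proof** After shifting and adding zeros, $J=\{1,\dots,K\}$. Put

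$$X_{lk}=E\Big(\sum_{(k-1)l<m\le kl}Z_m\ \Big|\ \mathcal F_{(k-2)l}\Big),\qquad S_l=\sum_kX_{lk}.$$

The variables $X_{l,2k-1}+X_{l,2k}-X_{2l,k}$ are martingale differences for the filtration $(\mathcal F_{2(k-1)l})_k$, and their norms are at most $4\omega(l)$. Burkholder's inequality gives $\|S_l-S_{2l}\|_p\le C\sqrt{K/l}\,\omega(l)$. Splitting $\sum_mZ_m-S_1$ by the parity of $m$ gives two martingales, each with norm at most $C\sqrt K\max_m\|Z_m\|_p$. Finally, $\|S_K\|_p\le\omega(K)$. $\square$

For fixed $t$, write $\zeta_m=E(\varepsilon_m\mid\mathcal F_t)=\sum_{j\le t}a_{m-j}\xi_j$. By (2.2), for fixed $k$ and $p$,

$$\|\Delta^k\zeta_m\|_p\le Cl^{-k-\alpha/2}\qquad\text{if }m>t+l/2.\tag{4.7}$$

**Bound for $T_1$.** Expand $\Psi$ at $0$ to order $q$, noting that $\Psi(0)=0$. The remainder contributes at most $Cb^{1/2}\eta^{q+1}\le C\kappa\eta$, by (4.3). The terms of degrees $2,\dots,q$ contribute $O(\eta^2)=O(\kappa\eta)$, by Lemma 4.2(i). Since $\theta_k=\mathbf e_k^\top(z^*-z)+O(\delta)$, Lemma 4.2(ii) yields

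$$T_1=\Psi'(0)\Big(\frac1M\sum_{k\le M-B}\gamma_k\mathbf e_k\mathbf e_k^\top\Big)(z^*-z)+O(\delta+\kappa\eta).$$

The eigenvalues of this matrix lie between two positive constants, and $\Psi'(0)>0$. Since $\kappa\to0$, for large $n$ we obtain

$$c\eta-C\delta\le|T_1|\le C\eta.\tag{4.8}$$

**Bound for $T_2$.** We apply Lemma 4.3 to $Z_m=\mathbf c_m\{\operatorname{sgn}(\varepsilon_m+\mu_m)-\Psi(\mu_m)\}$. Let $t+l<m\le t+2l$ and $\nu_m=E\zeta_m^2$. Then $\nu_m\le Cl^{-\alpha}$ and $|\Delta\nu_m|=a_{m-t}^2\le Cl^{-1-\alpha}$. The function $\Psi(y,\nu)=\Psi(y/\sqrt{1-\nu})$ has bounded derivatives of every order on $\mathbb R\times[0,1/2]$. For $l$ larger than a constant, $\nu_m\le1/2$ and

$$E(Z_m\mid\mathcal F_t)=\mathbf c_m\{\Psi(\zeta_m+\mu_m,\nu_m)-\Psi(\mu_m,0)\}.$$

Hence

$$\omega(l)\le Cb^{-1/2}l^{1-\alpha/2},\tag{4.9}$$

a bound that is trivial for bounded $l$. We use (4.9) for $l\le b$.

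For $l>b$, expand in $\mu_m$ to get

$$E(Z_m\mid\mathcal F_t)=\sum_{r=0}^q\mathbf c_m\mu_m^r\phi_{rm}+O(b^{-1/2}\eta^{q+1}),\qquad\phi_{rm}=\frac{\partial_y^r\Psi(\zeta_m,\nu_m)-\partial_y^r\Psi(0,0)}{r!}.$$

By (4.7), $\|\phi_{rm}\|_p\le Cl^{-\alpha/2}$ and $\|\phi_{r,m+1}-\phi_{rm}\|_p\le Cl^{-1-\alpha/2}$. Summation by parts, Lemma 4.2(i) and (4.3) give

$$\omega(l)\le Cl^{-\alpha/2}(l^{1/2}+\eta l/b)+Clb^{-1/2}\eta^{q+1}\le C\big(l^{(1-\alpha)/2}+\kappa\eta l/b\big).$$

Lemma 4.3 with $K=L$ now shows that

$$\|T_2\|_p\le C\frac{\sqrt L}M\Big(\kappa+\kappa\eta\frac{\sqrt L}b\Big)\le C(\delta+\kappa\eta).\tag{4.10}$$

The argument for (4.9), without the factors $\mathbf c_m$, and Lemma 4.3 with $K=b$ give $\|V_k-EV_k\|_p\le C\kappa$. Since $|EV_k|\le C\eta$, we also have

$$\|V_k\|_p\le C\kappa.\tag{4.11}$$

**Bound for $T_3$.** Here we use the following consequence of Lemma 2.1, whose proof is postponed.

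**Lemma 4.4** *For fixed $p\ge2$, every $1\le l\le b$ and every interval $I\subset(D,L]\cap(t+l,t+2l]$,*

$$\Big\|E\Big(\sum_{m\in I}R_m\ \Big|\ \mathcal F_t\Big)\Big\|_p\le C(l^{1-\alpha q/2}+\eta).$$

The right side is bounded, and so is $\|R_m\|_p$. Lemma 4.3 with $K=b$ therefore gives the first of the bounds

$$\|\tilde U_k\|_p\le Cb^{-1/2},\qquad\|E(\tilde U_k\mid\mathcal F_{(k-2)b})\|_p\le C\eta/b.\tag{4.12}$$

The second is Lemma 4.4 with $l=b$, combined with (4.3).

Now $T_3$ is a fixed linear combination of the sums $(b/M)\sum_k\mathbf e_kV_k\tilde U_{k+j}$, $2\le j\le B$. In each of them, split $\tilde U_{k+j}$ into its conditional expectation given $\mathcal F_{(k+j-2)b}$ and a centered part. By (4.11), (4.12) and Hölder's inequality, the conditional expectations contribute at most $C\kappa\eta$ in $L^p$. Since $V_k$ is $\mathcal F_{(k+j-2)b}$-measurable, the centered terms are martingale differences along even $k$, and also along odd $k$. Burkholder's inequality and (4.3) give

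$$\|T_3\|_p\le C\kappa\eta+C\frac bM\sqrt M\,\kappa b^{-1/2}\le C(\delta+\kappa\eta).\tag{4.13}$$

**Completion of the upper bound.** Let $z^0$ be a grid point nearest to $z^*$, and let $\Omega=\{|\tilde z-z^*|\le\kappa/2\}$. For large $n$, on $\Omega$, the point $z^0$ competes in (2.6) and every competitor lies within $2\kappa$ of $z^*$.

Let $z$ be a grid point with $|z-z^*|\le2\kappa$ and $\eta(z)\ge C_3\delta$, where $C_3$ is a large constant. On $\Omega\cap\{\hat z=z\}$ we have $|T(z)|\le|T(z^0)|$. By (4.8), this forces

$$|(T_2+T_3)(z)|+|(T_2+T_3)(z^0)|\ge c\eta(z).$$

By (4.10), (4.13) and Markov's inequality, this event has probability at most $C(\delta/\eta(z)+\kappa)^p$. There are at most $C\delta^{-N}$ such points, so

$$E|\hat z-z^*|^2\mathbf 1_\Omega\le C\delta^2+C\sum_{z\in\delta\mathbb Z^N}\eta(z)^2\Big(\frac\delta{\eta(z)}\Big)^p+C\delta^{-N}\kappa^p .$$

The sum is $O(\delta^2)$ for $p>N+2$. Off $\Omega$ we have $|\hat z-z^*|\le3|\tilde z-z^*|$, so (4.2) gives

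$$E|\hat z-z^*|^2\mathbf 1_{\Omega^c}\le C\kappa^{2-p}L^{-p\alpha/2}\le CM^{-p\alpha/2}.$$

Both $\kappa$ and $1/M$ decrease as powers of $n$. Taking $p$ large proves that $E|\hat z-z^*|^2\le C\delta^2$.

**Lower bound in (i).** We return to the indices $1,\dots,n$. Functions are identified with their vectors of values at the design points, and products are taken coordinatewise. Let $Q$ be the inverse covariance matrix of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$, and put $|y|_Q^2=y^\top Qy$. Extend $y$ by zero to $\mathbb Z$, and let $\hat y$ be its Fourier series. Since $|y|_Q^2=\sup_x(x^\top y)^2/\operatorname{Var}(x^\top\varepsilon)$, the Cauchy–Schwarz inequality and (2.1) give

$$|y|_Q^2\le C\int_{-\pi}^\pi|\hat y(\lambda)|^2|\lambda|^{1-\alpha}d\lambda\le C|y|^2.\tag{4.14}$$

Suppose that $y$ has at most $K$ nonzero entries, and that $|y_m|\le a$ and $|\Delta y_m|\le a/l$ on $\mathbb Z$. The inequality $|\lambda|^{1-\alpha}\le l^{\alpha-1}(1+l^2\lambda^2)$ then gives

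$$|y|_Q^2\le Cl^{\alpha-1}(|y|^2+l^2|\Delta y|^2)\le Ca^2Kl^{\alpha-1}.\tag{4.15}$$

Fix a nonzero smooth function $\psi$ with compact support in $(0,1)$. To each window attach the bump $h(x)=c_1\delta\,\psi(n(x-x^*)/L)$. For small $c_1$, the sum of any subset of these bumps belongs to $H^s(C_1)$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), the minimax risk is at least $c\delta^2$ provided that adding any one bump changes the law of the data by at most $1/2$ in total variation.

Assume first that $\beta<d$. Let $w=1/\sigma$, and let $w^{(l)}$ be its piecewise linear interpolant with knots at the multiples of $l/n$. The vector $w^{(l)}-w^{(2l)}$ is bounded by $C(l/n)^\beta$, and its increments by $C(l/n)^\beta/l$. The vector $w^{(L)}$ is bounded and has increments $O(1/L)$. For a power of two $k\le L$, (4.15) and the triangle inequality give

$$|hw^{(k)}|_Q\le Cc_1\delta\sqrt L\Big(L^{-d}+\sum_{l=k,2k,\dots,L/2}(l/n)^\beta l^{-d}\Big)\le Cc_1\delta\sqrt L\big(L^{-d}+(k/n)^\beta k^{-d}\big).\tag{4.16}$$

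Adding $h$ produces the Kullback–Leibler divergence $|hw|_Q^2/2$. By (4.16) with $k=1$, this is at most $Cc_1^2\delta^2(L^\alpha+Ln^{-2\beta})$. For $L=\min(L_0,L_1)$ it is at most $Cc_1^2$. Pinsker's inequality and a small choice of $c_1$ prove the lower bound.

If $\beta\ge d$, then $\sigma$ is also Hölder of some order $\beta'\in(\beta_1,d)$. The same argument with $\beta'$ gives the required bound $cn^{-\rho_0}$.

**Lower bound in (ii).** For a dyadic interval $J\subset[0,1]$, let $\tau_J'$ and $\tau_J''$ be the symmetric tent functions of height one on its two halves. With independent angles $\vartheta_J$, uniform on $[0,2\pi)$, put

$$w=c_0+\sum_Jv_J,\qquad v_J=|J|^\beta(\tau_J'\cos\vartheta_J+\tau_J''\sin\vartheta_J),\qquad c_0=1+\frac1{1-2^{-\beta}}.\tag{4.17}$$

Then $1\le w\le2c_0$, and

$$|w(x)-w(y)|\le\sum_{j\ge0}2^{-j\beta}\min(2,2^{j+2}|x-y|)\le C|x-y|^\beta.$$

The coefficient of each tent equals the value of $w$ at its peak minus the mean of the values at its endpoints. Hence the oscillation of $w$ on $J$ is at least $|J|^\beta/\sqrt2$. Every interval $I$ contains a dyadic interval of length at least $|I|/4$. Thus $w$ and $1/w$ belong to $\mathcal S$ for all values of the angles, once $C_2$ exceeds a constant depending only on $\beta$.

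For $\beta\ge d$ the lower bound now follows from (i). Let $\beta<d$, and use $\sigma=1/w$ as a prior. Take $L=\min(L_0,L_2)$. Since $L\ge cn^{1/2}$, we have $L\ge2b$ for large $n$. We apply Assouad's lemma to the laws of the data averaged over this prior.

Let $g$ be a sum of bumps and $h$ a further bump. Let $F$ be a smooth function on $\mathbb R^n$ with $|F|\le1$ and bounded gradient, evaluated at $g+th+\varepsilon/w$. Gaussian integration by parts gives

$$\frac d{dt}EF=E\big[F\langle hw,Q\varepsilon\rangle\big]=E\big[F\langle hw^{(b)},Q\varepsilon\rangle\big]+\sum_JE\big[F\langle hv_J,Q\varepsilon\rangle\big].\tag{4.18}$$

The sum runs over the $J$ in the window of $h$ with $4\le n|J|\le2b$. Indeed, the terms with longer $J$ make up $w^{(b)}-c_0$, and those with shorter $J$ vanish at the design points. By (4.16), the first term on the right of (4.18) has modulus at most $Cc_1\delta(L^\alpha+Lb^{\alpha-2})^{1/2}$.

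For the sum we integrate by parts in the angles. Let $\dot v_J=\partial v_J/\partial\vartheta_J$ and $Z_J=\langle h\dot v_J,Q\varepsilon\rangle$. We have

$$v_J=-\frac{\partial\dot v_J}{\partial\vartheta_J},\qquad \frac{\partial F}{\partial\vartheta_J}=-\langle\nabla_\varepsilon F,\varepsilon\dot v_J/w\rangle.$$

Consequently, after one more Gaussian integration by parts,

$$\sum_JE\big[F\langle hv_J,Q\varepsilon\rangle\big]=\sum_JE\Big[Z_J\frac{\partial F}{\partial\vartheta_J}\Big]=-E\langle\nabla_\varepsilon F,\Xi\rangle=-E[FW],$$

where

$$\Xi=\frac\varepsilon w\sum_JZ_J\dot v_J,\qquad W=\langle\Xi,Q\varepsilon\rangle-\operatorname{div}_\varepsilon\Xi .$$

Condition on the angles, and regard $X=Q^{1/2}\Xi$ as a function of the standard normal vector $Q^{1/2}\varepsilon$. The variance identity for the Gaussian divergence (Nualart, 2006, Section 1.3) states that

$$EW^2=E|X|^2+E\sum_{i,j}\partial_iX_j\,\partial_jX_i .$$

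Each $X_j$ is a polynomial of degree at most two, so its Hermite expansion gives $E|\nabla X_j|^2\le2EX_j^2$. Using (4.14), $w\ge1$ and Gaussian fourth moments, we obtain

$$EW^2\le3E|\Xi|_Q^2\le CE\Big|\sum_JZ_J\dot v_J\Big|^2 .$$

There are $L/l$ intervals in the sum with $n|J|=l$. Their vectors $\dot v_J$ have disjoint supports and satisfy $|\dot v_J|^2\le l(l/n)^{2\beta}$. By (4.15),

$$EZ_J^2=|h\dot v_J|_Q^2\le Cc_1^2\delta^2(l/n)^{2\beta}l^\alpha.$$

The triangle inequality over the levels gives

$$\|W\|_2\le Cc_1\delta\sqrt L\sum_{l=4,8,\dots,2b}(l/n)^{2\beta}l^{\alpha/2}\le Cc_1\delta(Lb^{\alpha-2})^{1/2}.$$

Our choice of $L$ ensures that $\delta^2(L^\alpha+Lb^{\alpha-2})\le2$. Hence (4.18) is bounded in modulus by $Cc_1$. Integrating over $0\le t\le1$ and taking the supremum over $F$ bounds the total variation distance by $Cc_1$. For small $c_1$, the minimax risk is therefore at least $c\delta^2\asymp n^{-\max(\rho_0,\rho_2)}$.

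It remains to prove the two lemmas about $\Lambda$.

**Proof of Lemma 2.1** Let $\Pi$ be the space of real polynomials in one variable of degree at most $q$. By the *jet* of a smooth function on $\Pi$ we mean its Taylor polynomial of order $q$ at $0$. The jets form a finite dimensional space. For $A\subset\{1,\dots,q(q+1)\}$ with $|A|\le q$, and for an integer $k\ge1$, put

$$F_{A,k}(\varpi)=E\prod_{a\in A}\operatorname{sgn}\{\varepsilon_{ka}+\varpi(a)\},\qquad\varpi\in\Pi .$$

As $k\to\infty$, the covariance matrix of $(\varepsilon_{ka})_{a\in A}$ tends to the identity. Differentiating the Gaussian density shows that the jet of $F_{A,k}$ tends to that of $\prod_{a\in A}\Psi(\varpi(a))$. This limit is $\Psi'(0)^{|A|}\prod_{a\in A}\varpi(a)$ plus terms of higher degree.

Split $\{1,\dots,q(q+1)\}$ into $q$ groups of $q+1$ points. The evaluations at the points of any one group span the dual of $\Pi$. So the products $\prod_{a\in A}\varpi(a)$, with one point from each of the first $r$ groups, span the homogeneous polynomials of degree $r$ on $\Pi$. This holds for $0\le r\le q$, and hence the limiting jets span all jets.

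Spanning is an open condition, so the jets of the $F_{A,k}$ span all jets for some finite $k$. In particular, $\varpi\mapsto E\log|\varepsilon_0+\varpi(0)|$ has the same jet as some combination $\sum_A\chi_AF_{A,k}$. Take

$$D=kq(q+1),\qquad\chi(t_0,\dots,t_D)=\sum_A\chi_A\prod_{a\in A}t_{ka}.$$

Every $y\in\mathcal P$ has the form $y_j=\varpi(j/k)$ for a unique $\varpi\in\Pi$, and the lemma follows. $\square$

**Proof of Lemma 4.4** The claim is trivial for bounded $l$, so let $l\ge2D$ be large. For any sequence $(y_m)$ write $\mathbf y_m=(y_{m-D},\dots,y_m)$. Let $\Sigma$ be the covariance matrix of $\boldsymbol\varepsilon_m$, which is nonsingular by (2.1), and let $S_m$ be that of $\boldsymbol\zeta_m$. By (4.7) we may assume that $S_m\preceq\Sigma/4$ for $m\in I$.

Write $\varphi_\Sigma$ for the $N(0,\Sigma)$ density and $\mathrm i=\sqrt{-1}$. Since $|\varphi_\Sigma(x-\mathrm iv)|=\varphi_\Sigma(x)\exp(v^\top\Sigma^{-1}v/2)$, the function $G(y)=\int\Lambda(x)\varphi_\Sigma(x-y)\,dx$ is entire, and

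$$|G(u+\mathrm iv)|\le C(1+|u|)\exp(v^\top\Sigma^{-1}v/2).$$

Let $P$ be its Taylor polynomial of order $q$ at $0$. Treating $|y|\le1$ and $|y|>1$ separately gives

$$|G(y)-P(y)|\le C|y|^{q+1}\exp(v^\top\Sigma^{-1}v/2),\qquad v=\operatorname{Im}y.\tag{4.19}$$

Let $\zeta'$ be an independent copy of $\zeta$, let $E'$ denote expectation over $\zeta'$, and put $y_m=\mu_m+\zeta_m+\mathrm i\zeta_m'$. Fourier inversion shows that $E'\varphi_\Sigma(x-\mathrm i\boldsymbol\zeta_m')=\varphi_{\Sigma-S_m}(x)$. Given $\mathcal F_t$, the vector $\boldsymbol\varepsilon_m$ has law $N(\boldsymbol\zeta_m,\Sigma-S_m)$. Therefore

$$E(R_m\mid\mathcal F_t)=E'G(\mathbf y_m).\tag{4.20}$$

By (4.1), $|\mu_m|\le C\eta\le Cl^{-\alpha/2}$ and $|\Delta\mu_m|\le C\eta(n^{-\beta}+L^{-1/2})\le C\eta b^{-1/2}$. Together with (4.7), this gives, for every fixed $p$,

$$\|y_m\|_p\le Cl^{-\alpha/2},\qquad\|\Delta^ky_m\|_p\le C(l^{-k}+\eta b^{-1/2})\quad(1\le k\le q).\tag{4.21}$$

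Since $S_m\preceq\Sigma/4$, we have $E'\exp(\boldsymbol\zeta_m'^\top\Sigma^{-1}\boldsymbol\zeta_m')\le2^{(D+1)/2}$. By (4.19), (4.21) and the Cauchy–Schwarz inequality, replacing $G$ by $P$ in (4.20) changes the sum over $I$ by at most $Cl^{1-\alpha(q+1)/2}$ in $L^p$.

By Lemma 2.1, $P$ vanishes on $\mathcal P$, which is the common kernel of the linearly independent forms $(\Delta^{q+1}y)_j$, $0\le j<D-q$. Completing these forms to a coordinate system, we may write

$$P(y)=\sum_{j=0}^{D-q-1}(\Delta^{q+1}y)_j\,P_j(y)$$

with fixed polynomials $P_j$. By (4.21),

$$\|P_j(\mathbf y_m)\|_p\le C,\qquad\|P_j(\mathbf y_{m+1})-P_j(\mathbf y_m)\|_p\le C(l^{-1}+\eta b^{-1/2}).$$

Each partial sum of $\Delta^{q+1}y$ is a difference of two values of $\Delta^qy$. Summation by parts, Hölder's inequality and $l\le b$ therefore give

$$\Big\|\sum_{m\in I}P(\mathbf y_m)\Big\|_p\le C(l^{-q}+\eta b^{-1/2})(1+l\eta b^{-1/2})\le C(l^{-q}+\eta).$$

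Since $E'$ is a contraction in $L^p$, this proves Lemma 4.4 and completes the proof of Theorem 3.1. $\square$
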